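# Carathéodory's Theorem without Lotteries and the Complexity of Optimal Deterministic Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal randomized Bayes–Nash mechanisms for single machine sequencing can be computed in polynomial time, and Carathéodory's theorem turns them into short lotteries over schedules. A deterministic mechanism is a table with one schedule for each of exponentially many type profiles, and it was left open whether optimizing over such tables is even in NP. We settle the complexity of this problem. The main step is an exact counterpart of Carathéodory's theorem without lotteries. If one integer vector is chosen from each of exponentially many sets, then the same sum is attained by a choice whose description has length polynomial in the dimension and the bit lengths. For independent, explicitly listed types, it follows that optimal deterministic Bayes–Nash sequencing mechanisms have descriptions of polynomial length, and that optimal deterministic Bayes–Nash auctions for additive bidders have circuits of polynomial size. We prove that both design problems are $\mathsf{NP}^{\mathsf{PP}}$-complete, already with three types per agent and, for auctions, with two items. For sequencing, the hardness persists for approximation within $2^{N^{1-\gamma}}$, where $N$ is the input length and $\gamma>0$ is any constant.

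## Introduction

A point of a $d$-dimensional polytope is the mean of a lottery over at most $d+1$ vertices. This is why an optimal randomized mechanism can be written down at all when the number of type profiles is exponential. Incentives and payments depend only on the *reduced form* of the mechanism, that is, on the expected outcome of each agent for each of its types. The reduced form is a point in a polytope of polynomial dimension, and Carathéodory's theorem supplies a short lottery that implements it.

We ask what remains of this when lotteries are forbidden. A deterministic rule chooses one outcome for every profile, and its reduced form is a sum of exponentially many vectors, one for each profile. These sums form a finite set with many holes. Is every point of this set attained by a rule with a short description? And how hard is it to optimize over the set?

*Motivation.* Consider jobs that compete for one machine, have private waiting costs and private processing times, and must be compensated for waiting. Heydenreich et al. [10] asked for the complexity of finding a mechanism with minimum expected payments. Hoeksma and Uetz [12] solved the randomized problem by linear programming. Hoeksma, Manthey and Uetz [11] showed how to convert the expected start times into a lottery over schedules in quadratic time, using that the scheduling polytope is a zonotope. The deterministic problem was left open in [12], including its membership in NP, as was the worst-case cost of being deterministic. The first obstacle is that it is not clear what a certificate should be.

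*Related Work & Preliminaries.* Optimal randomized auctions for additive bidders with independent, explicitly listed types can also be computed in polynomial time [1]. For a constant number of agents and explicitly listed outcomes, deterministic mechanism design is NP-complete [4]; the tables then have polynomial size. Hardness for #P is known for deterministic mechanisms when a single buyer has exponentially many, implicitly given types [2], and in environments where randomized reduced forms are already intractable [8]. Neither source of hardness is present here. For independent atomless types, randomization can be removed without changing the reduced form [3]. This fails for finite type sets.

Eisenbrand and Shmonin [5] proved that every integer conic combination of integer vectors can be rewritten with polynomially many distinct vectors. Their exchange argument reuses vectors, whereas a rule must use every profile exactly once. Trevisan, Tulsiani and Vadhan [20] showed that small circuits can match efficiently computable statistics of any function up to an error $\varepsilon$, with size polynomial in $1/\varepsilon$. We need error zero. Kane [13] used generating functions to solve unary subset sum in logarithmic space. Scaled up to exponentially many numbers, this gives a polynomial space algorithm, but no short description of a solution.

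*Contribution & Main Ingredients.* Throughout, types are independent and explicitly listed, and incentive compatibility and individual rationality are required in expectation over the other agents' types. We show three things.

First, we prove a Carathéodory theorem without lotteries (Theorem 3). Every sum that some rule attains is attained, exactly, by a rule that is specified by polynomially many frequencies and exceptions. The frequencies define a comparison between outcomes, and outside the exceptions the rule chooses the outcome that wins all comparisons. The theorem holds for arbitrary integer vectors.

Second, optimal deterministic mechanisms therefore have short descriptions (Theorem 4). For additive auctions, these are circuits of polynomial size. For sequencing, finding the winning schedule remains a search problem, and we show that for general reduced forms this cannot be avoided unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Proposition 5).

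Third, both design problems are $\mathsf{NP}^{\mathsf{PP}}$-complete (Theorems 7 and 8). Hence they lie outside NP, and outside the whole polynomial hierarchy, unless that hierarchy collapses. For sequencing, even approximation within an almost exponential factor is $\mathsf{NP}^{\mathsf{PP}}$-hard, and the ratio between the deterministic and the randomized optimum is unbounded.

The structural theorem is proved in three steps. We first append a few coordinates so that some rule with the desired sum becomes the only rule with its extended sum. We then show that uniqueness forces a bias in some Fourier coefficient, since otherwise a small random change of the rule would preserve the sum too often. Finally, we combine such biases into a comparison that is always correct. The first step is in the spirit of level-by-level isolation in layered graphs [16]. The second uses Fourier inversion as in probabilistic existence proofs for designs [14]. The third is the minimax and sampling argument known from boosting and threshold circuits [6, 7].

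## 1. Deterministic Mechanisms

In the *sequencing problem*, each job $j$ has a type $\tau=(w,p)$ that consists of a positive rational weight and a positive rational processing time. The type is drawn from a finite set $T_j$ with positive rational probabilities $\varphi_j(\tau)$, independently for all jobs. The sets and probabilities form the input. Let $T=\prod_jT_j$ and $\varphi(t)=\prod_j\varphi_j(t_j)$.

A deterministic mechanism consists of payments to the jobs and a rule $f$ that assigns a permutation to every reported profile $t\in T$. The jobs are processed in this order, without idle time and with their reported processing times. Let $s_j(t,\sigma)$ be the start time of job $j$ under the permutation $\sigma$. The reduced form of $f$ is
$$x_j(\tau)=\mathbb E\,[\,s_j(t,f(t))\mid t_j=\tau\,].$$
If job $j$ receives expected payment $P_j(\tau)$ for reporting $\tau=(w,p)$, its utility for reporting truthfully is $u_j(\tau)=P_j(\tau)-w\,x_j(\tau)$. As in [10, 12], a job cannot understate its processing time. Individual rationality and incentive compatibility then read
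$$u_j(\tau)\ge 0\qquad\text{for all }\tau\in T_j,\tag{1}$$
$$u_j(\tau)\ge u_j(\tau')+(w'-w)\,x_j(\tau')\qquad\text{for all }\tau=(w,p),\ \tau'=(w',p')\in T_j\text{ with }p'\ge p.\tag{2}$$
The *cost* of the mechanism is $\sum_j\sum_\tau\varphi_j(\tau)P_j(\tau)$. The decision problem asks whether some deterministic mechanism satisfies (1) and (2) and has cost at most a given rational.

In the *auction problem*, a type is a vector of nonnegative rational values for the items, and values are additive. Types are again independent and explicitly listed. A deterministic rule gives each item to one bidder or leaves it unsold. Its reduced form lists the probability that bidder $j$ receives item $i$ when reporting $\tau$. Truthful reporting must maximize each bidder's expected utility and make it nonnegative. The question is whether the expected revenue can reach a given rational.

In both problems we may let an agent's payment depend only on its own report. Given the reduced form, the best payments solve a linear program of polynomial size.

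We use two facts from complexity theory.

**(F1)** The following problem is $\mathsf{NP}^{\mathsf{PP}}$-complete [15, 21]. Given a Boolean circuit $C(y,z)$ and an integer $K\ge1$ in binary, is there a $y$ such that $C(y,z)=1$ for at least $K$ strings $z$?

**(F2)** Every function in #P relative to an oracle in the polynomial hierarchy can be computed in polynomial time with a #P oracle, or equivalently with a PP oracle [18, 19]. In particular, $\mathsf{NP}^{\mathsf{PP}}$ contains the polynomial hierarchy.

## 2. Isolating a Rule

In this section and the next, we work in an abstract setting. Let $\ell,d,L\ge1$ be integers, let $I,O\subseteq\{0,1\}^\ell$ be nonempty sets of *indices* and *outcomes*, and let
$$v:I\times O\to\{0,\dots,2^L-1\}^d$$
be arbitrary. A *rule* is a map $f:I\to O$, and its *sum* is $v(f)=\sum_{t\in I}v(t,f(t))$. If there are two outcomes, the convex hull of all sums is a zonotope with up to $2^\ell$ generators.

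We encode each pair $(t,o)$ by a single integer. Let $\operatorname{int}(o)$ be the number with binary expansion $o$, and put
$$B_0=2^{L+\ell},\qquad B=4^{\ell}B_0^{\,d},\qquad M=B^{\ell+1},\qquad k=\log_2M=(\ell+1)\bigl(2\ell+d(L+\ell)\bigr).$$
Define
$$a(t,o)=\sum_{i=1}^d v_i(t,o)B_0^{\,i-1}+\operatorname{int}(o)\,B_0^{\,d},\qquad c(t,o)=a(t,o)\Bigl(1+\sum_{i=1}^{\ell}t_iB^i\Bigr).$$
The *code* $c(t,o)$ can be computed from $t$, $o$ and $v(t,o)$ in time polynomial in $k$. For a rule $f$, let $c(f)=\sum_{t\in I}c(t,f(t))$.

**Lemma 1.** *For every rule $f$ there is a rule $g$ with $v(g)=v(f)$ such that $c(h)\not\equiv c(g)\pmod M$ for all rules $h\ne g$.*

Proof. For a rule $h$, put
$$S_0(h)=\sum_{t\in I}a(t,h(t)),\qquad S_i(h)=\sum_{t\in I:\ t_i=1}a(t,h(t))\quad(1\le i\le \ell).$$
These numbers lie in $\{0,\dots,B-1\}$, and $c(h)=\sum_{i=0}^\ell S_i(h)B^i$. Thus $c(h)\bmod M$ determines all of them. Moreover, $S_0(h)$ determines $v(h)$, because all coordinates of $v(h)$ are less than $B_0$.

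Let $\mathcal F_0$ be the set of rules $h$ with $S_0(h)=S_0(f)$. For $i=1,\dots,\ell$, let $\mathcal F_i$ be the set of minimizers of $S_i$ in $\mathcal F_{i-1}$. For a string $u\in\{0,1\}^i$, let $I_u$ be the set of indices that begin with $u$. We call $\sum_{t\in I_u}a(t,h(t))$ a *block sum of level $i$* of $h$. We claim that $\mathcal F_i$ consists of exactly those rules whose block sums of level $i$ have certain prescribed values.

This is true for $i=0$. If it is true for $i-1$, then a member of $\mathcal F_{i-1}$ can be chosen independently on the blocks $I_u$ with $u\in\{0,1\}^{i-1}$. The number $S_i$ is the total of the block sums on the sets $I_{u1}$. Hence it is minimal if and only if each of these is minimal, subject to the prescribed sum on $I_u$. This prescribes the sum on $I_{u1}$, and thereby the sum on $I_{u0}$. Conversely, every rule with these block sums lies in $\mathcal F_{i-1}$ and minimizes $S_i$. The claim follows.

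Blocks of level $\ell$ have at most one element, and $a(t,\cdot)$ is injective. So $\mathcal F_\ell$ consists of a single rule $g$, and $v(g)=v(f)$. If $c(h)\equiv c(g)\pmod M$, then $S_i(h)=S_i(g)$ for all $i$. It follows successively that $h\in\mathcal F_0,\dots,\mathcal F_\ell$, and thus $h=g$. □

## 3. Carathéodory's Theorem without Lotteries

**Definition 1 (description).** A *description* consists of a set $E\subseteq I$ of exceptions, an outcome $o_t$ for each $t\in E$, and frequencies $\theta_1,\dots,\theta_r\in\mathbb Z_M$. Its *score* is
$$\Phi_t(o,o')=\sum_{i=1}^r\sin\frac{2\pi\theta_i\,\bigl(c(t,o)-c(t,o')\bigr)}{M}.$$
It *describes* a rule $g$ if $g(t)=o_t$ for all $t\in E$, and $\Phi_t(g(t),o)\ge1$ for all $t\notin E$ and all $o\neq g(t)$.

Since $\Phi_t(o,o')=-\Phi_t(o',o)$, a description describes at most one rule.

Fix a rule $g$ as in Lemma 1. Let $\mathcal D=\{(t,o)\in I\times O: o\ne g(t)\}$ be the set of possible deviations from $g$, and let $\Delta(t,o)=c(t,g(t))-c(t,o)$. The next lemma is the core of the argument.

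**Lemma 2.** *Let $\mu$ be a probability distribution on $\mathcal D$ such that $m_t:=\sum_o\mu(t,o)\le 1/(8k^2)$ for all $t\in I$. Then there is a $\theta\in\mathbb Z_M$ with*
$$b(\theta):=\sum_{(t,o)\in\mathcal D}\mu(t,o)\sin\frac{2\pi\theta\,\Delta(t,o)}{M}\ \ge\ \frac1{2k}.$$

Proof. Suppose not. Since $b(-\theta)=-b(\theta)$, we have $|b(\theta)|<1/(2k)$ for all $\theta$.

Define a random rule $h$, independently for each $t$. Let $h(t)=o$ with probability $k\mu(t,o)$ for $o\ne g(t)$, and let $h(t)=g(t)$ with the remaining probability $1-km_t$. Put $Z=c(g)-c(h)\in\mathbb Z_M$. By Lemma 1,
$$\Pr[Z=0]=\Pr[h=g]=\prod_{t}(1-km_t)\le e^{-k}.\tag{3}$$

By independence, the characteristic function of $Z$ is
$$\psi(\theta)=\mathbb E\,e^{2\pi\mathrm i\theta Z/M}=\prod_t(1+z_t),\qquad z_t=k\sum_{o\neq g(t)}\mu(t,o)\bigl(e^{2\pi \mathrm i\theta\Delta(t,o)/M}-1\bigr).$$
We have $|z_t|\le2km_t\le1/2$. For such numbers $|\log(1+z_t)-z_t|\le|z_t|^2$, and
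$$\sum_t|z_t|^2\le4k^2\sum_tm_t^2\le\frac12 .$$
The imaginary part of $\sum_tz_t$ is $k\,b(\theta)$, which is less than $1/2$ in absolute value. Hence $\psi(\theta)$ has an argument in $[-1,1]$, and so its real part is positive for every $\theta$. Fourier inversion gives
$$\Pr[Z=0]=\frac1M\sum_{\theta\in\mathbb Z_M}\operatorname{Re}\psi(\theta)\ \ge\ \frac{\psi(0)}{M}=2^{-k},$$
which contradicts (3). □

**Theorem 3.** *For every rule $f$ there is a rule $g$ with $v(g)=v(f)$ that has a description with at most $16k^2$ exceptions and $r=256k^2\ell$ frequencies. This description has $\mathrm O(k^3\ell)$ bits, which is polynomial in $\ell$, $d$ and $L$.*

Proof. Take $g$ from Lemma 1. We may assume $\mathcal D\neq\emptyset$. Consider the zero-sum game in which the minimizing player picks $(t,o)\in\mathcal D$ and the maximizing player picks a frequency $\theta\in\mathbb Z_M$ or an index $t'\in I$. A frequency has payoff $\sin(2\pi\theta\Delta(t,o)/M)$. An index has payoff $4k$ if $t'=t$, and $0$ otherwise.

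Against every mixed strategy $\mu$, the maximizing player can obtain at least $1/(2k)$. If some $m_t$ exceeds $1/(8k^2)$, the index $t$ achieves this. Otherwise Lemma 2 applies. By the minimax theorem, there are nonnegative numbers $\lambda_\theta$ and $\rho_t$ with total sum $1$ such that
$$\sum_{\theta}\lambda_\theta\sin\frac{2\pi\theta\Delta(t,o)}M+4k\rho_t\ge\frac1{2k}\qquad\text{for all }(t,o)\in\mathcal D.$$
Let $E=\{t:\rho_t>1/(16k^2)\}$, and let $o_t=g(t)$ for $t\in E$. Then $|E|\le16k^2$, and for $t\notin E$ the sum over $\theta$ is at least $1/(4k)$. Adding $\sum_t\rho_t$ to $\lambda_0$ does not change that sum and makes $\lambda$ a probability distribution.

Draw $\theta_1,\dots,\theta_r$ independently from $\lambda$. For $(t,o)\in\mathcal D$ with $t\notin E$, the score $\Phi_t(g(t),o)$ is a sum of $r$ independent terms in $[-1,1]$, each with mean at least $1/(4k)$. By Hoeffding's inequality [9],
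$$\Pr\Bigl[\Phi_t(g(t),o)<\frac r{8k}\Bigr]\le\exp\Bigl(-\frac{r}{128k^2}\Bigr)=e^{-2\ell}.$$
Since $|\mathcal D|\le4^\ell<e^{2\ell}$, some choice of frequencies makes all these scores at least $r/(8k)\ge1$. □

To use a description, we compute the scores with a fixed polynomial time procedure that has error at most $1/2$. We say that $o$ *beats* $o'$ at $t$ if the computed value of $\Phi_t(o,o')$ is positive. If the description describes $g$ and $t\notin E$, then $g(t)$ is the only outcome that beats all others. Thus, if $v$ is computable in polynomial time and $O$ is a list of polynomial length, $g$ can be evaluated in polynomial time from its description.

For example, take $I=\{0,1\}^\ell$ and two outcomes $0$ and $1$. Let $v(t,0)=0$, and let $v(t,1)$ list the monomials in $t$ up to a fixed degree. Then every Boolean function has exactly the same Fourier coefficients up to that degree as some Boolean function with a circuit of polynomial size.

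## 4. Short Descriptions of Optimal Mechanisms

**Theorem 4.** *In the sequencing problem, the reduced form of every deterministic rule is attained by a deterministic rule with a description of polynomial length. In the auction problem, it is attained by a deterministic rule with a Boolean circuit of polynomial size. In particular, this applies to optimal deterministic mechanisms. Both decision problems are in $\mathsf{NP}^{\mathsf{PP}}$.*

Proof. Let $D$ be the product of all denominators in the input.

For sequencing, let $I=T$ and let $O$ be the set of permutations, both encoded as bit strings. The vector $v(t,\sigma)$ has one coordinate for each job $j$ and each $\tau\in T_j$. This coordinate is $D\varphi(t)s_j(t,\sigma)$ if $t_j=\tau$, and $0$ otherwise. The corresponding coordinate of $v(f)$ is $D\varphi_j(\tau)x_j(\tau)$. The parameters $\ell,d,L$ are polynomial in the input length, so Theorem 3 gives the first claim.

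For auctions, let the indices be pairs $(t,i)$ of a profile and an item. Let the outcomes be the bidders and the symbol "unsold". The vector $v((t,i),j)$ has the entry $D\varphi(t)$ in the coordinate $(j,t_j,i)$ and is zero elsewhere, and $v((t,i),\text{unsold})=0$. Again $v(f)$ is the reduced form up to scaling. There are only polynomially many outcomes, so the rule from Theorem 3 can be evaluated in polynomial time from its description. This yields the circuit.

For the last claim, guess a description within the size bounds of Theorem 3. Every guess defines a rule $g$ as follows. On $E$, use the listed outcomes. For $t\notin E$, use the first outcome that beats all others at $t$, or a fixed outcome if there is none. This rule can be evaluated in polynomial time with an oracle in the polynomial hierarchy. Hence each coordinate of $v(g)$ is a #P function relative to such an oracle, and by (F2) it can be computed with a PP oracle. Now solve the linear program for the payments, and compare its value with the threshold.

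Every accepting computation exhibits a feasible deterministic mechanism. Conversely, if one exists with the required value, then some guess has the same reduced form and accepts. □

The proof uses only that the constraints and the objective depend on the rule through polynomially many expectations, and that their terms are efficiently computable with a common denominator of polynomial length. It therefore applies to other Bayes–Nash design problems with these properties whose outcomes can be recognized in polynomial time.

For sequencing, we can compare two schedules in polynomial time, but there are exponentially many schedules. In contrast to the randomized case [11], the search among them cannot in general be avoided.

**Proposition 5.** *Suppose that every reduced form of a deterministic sequencing rule is attained by a deterministic rule with a circuit of size polynomial in the length of the instance. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

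Proof. Fix $m\ge2$, and number the possible arcs of a digraph on $\{1,\dots,m\}$ by $e=1,\dots,n$. For each arc $e$, create a job with processing time $1$ and two possible weights. Its type is a bit $\omega_e$, and the odds for $\omega_e=1$ are $1+\delta^{n+e}$ to $1$, where $\delta=4^{-n}$. Thus a profile is a digraph $\omega$.

The probability of a set $A$ of digraphs is proportional to $\sum_{\omega\in A}\prod_e(1+\omega_e\delta^{n+e})$. As a polynomial in $\delta$, this has nonnegative integer coefficients that are at most $3^n<1/\delta$. So $\Pr[A]$ determines the coefficients. The coefficient of $\delta^{n+e}$ is the number of digraphs in $A$ that contain $e$.

Let $Q$ be a common denominator of the profile probabilities, of polynomial length, and let $H=Q(n+1)$. For each vertex $i$, add a job with a single type and processing time $H^i$. For a vertex job $j$, the expected start time multiplied by $Q$ is an integer. In base $H$, its digit in position $i\geq1$ is $Q\Pr[i\text{ precedes }j]$.

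Consequently, the reduced form determines, for every arc $(j,i)$, the number of digraphs that contain it and for which $i$ precedes $j$. It thus determines the total number of backward arcs over all digraphs. Take a rule that orders the vertices of every digraph with the fewest backward arcs. Every rule with the same reduced form does so too, and hence solves the NP-hard minimum feedback arc set problem. □

## 5. Events of Prescribed Probability

A deterministic mechanism can imitate a lottery only by using the agents' types as coins. This leads to the following problem.

**Definition 2 (event problem).** Given $n$ independent coins with rational probabilities in $(0,1)$, and rationals $0<\alpha\le\beta<1$, decide whether some event $A\subseteq\{0,1\}^n$ satisfies $\alpha\le\Pr[A]\le\beta$.

**Lemma 6.** *The event problem is $\mathsf{NP}^{\mathsf{PP}}$-hard.*

Proof. Let $C(y,z)$ and $K$ be as in (F1), with $y\in\{0,1\}^m$. Build a circuit of NAND gates with inputs $(s,y,z)$, where $s$ is one new bit. It has gates $g_1,\dots,g_m$ that compute $y_i\oplus s$, and its output is $s\vee C(y,z)$.

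We use one coin for each input, one for each gate $g$, and one slack coin $g'$ for each gate. Call $\omega\in\{0,1\}^n$ *valid* if the output coin shows $1$ and
$$\omega_u+\omega_{u'}+2\omega_g+\omega_{g'}=3$$
for every gate $g$ with inputs $u,u'$. This equation forces $\omega_g$ to be the NAND of its inputs, and it determines $\omega_{g'}$. Hence valid points correspond one-to-one to the triples $(s,y,z)$ with $s=1$ or $C(y,z)=1$.

Combining all equations in base $6$, we obtain nonnegative integers $a_0,\dots,a_n$ such that $\omega$ is valid if and only if $\Lambda(\omega):=\sum_{i=1}^n a_i\omega_i$ equals $a_0$. Define nonnegative integers $b_0,\dots,b_n$ and a weight $\kappa$ by
$$\Gamma(\omega):=\sum_{i=1}^nb_i\omega_i=\omega_s+\sum_{i=1}^m(3K)^i\omega_{g_i},\qquad b_0=\sum_{i=0}^m(3K)^i,\qquad\kappa(\omega)=K^{\omega_s}.$$
We claim that $(C,K)$ is a yes-instance if and only if some set $A$ satisfies
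$$\sum_A\kappa=2K,\qquad\sum_A\kappa\Lambda=2Ka_0,\qquad\sum_A\kappa\Lambda^2=2Ka_0^2,\qquad\sum_A\kappa\Gamma=Kb_0.\tag{4}$$

If $y$ is a solution, take $K$ valid points of the form $(0,y,z)$ and one of the form $(1,y,z)$. They satisfy (4).

Conversely, the first three equations give $\sum_A\kappa\,(\Lambda-a_0)^2=0$, so all points of $A$ are valid. The sums $\sum_A\kappa\,\omega_s$ and $\sum_A\kappa\,\omega_{g_i}$ are at most $2K$. Reading the last equation in base $3K$, we see that each of them equals $K$. Thus $A$ contains exactly one point $(1,y^*,z^*)$ with $s=1$, and exactly $K$ points with $s=0$. The sum of $y_i$ over the latter is $K-K(1-y_i^*)=Ky_i^*$. So they all have $y=y^*$, and they provide $K$ distinct strings $z$ with $C(y^*,z)=1$. This proves the claim.

We now express (4) by one probability. Define polynomials
$$r_i(\delta)=1+2a_i\delta^2+2a_i^2\delta^4+b_i\delta^5,$$
and multiply the polynomial of the coin $s$ by $K$. Then
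$$\prod_{i:\,\omega_i=1}r_i(\delta)=\kappa(\omega)\bigl(1+2\Lambda(\omega)\delta^2+2\Lambda(\omega)^2\delta^4+\Gamma(\omega)\delta^5\bigr)+\text{terms of degree at least }6 .$$
Let $F_A$ be the sum of these products over $\omega\in A$, let $F=\prod_i(1+r_i)$, and let
$$R(\delta)=2K+4Ka_0\delta^2+4Ka_0^2\delta^4+Kb_0\delta^5 .$$
Condition (4) says that $F_A$ and $R$ agree up to degree $5$. The coefficients of $F_A$ are nonnegative integers with sum at most $F(1)$.

Now fix $\delta=1/(4F(1)+4R(1))$, which has polynomial length. If (4) holds, then $0\le F_A(\delta)-R(\delta)\le\delta^5/4$. If not, the lowest differing coefficient gives $|F_A(\delta)-R(\delta)|\ge3\delta^5/4$.

Let coin $i$ show $1$ with probability $r_i(\delta)/(1+r_i(\delta))$, so that $\Pr[A]=F_A(\delta)/F(\delta)$. Put
$$\alpha=\frac{R(\delta)}{F(\delta)},\qquad\beta=\frac{R(\delta)+\delta^5/4}{F(\delta)}.$$
Since $n\ge3$, we have $F(\delta)\ge4(K+1)>R(\delta)+\delta^5/4$, so $\beta<1$. An event has probability in $[\alpha,\beta]$ exactly if it satisfies (4). □

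## 6. Hardness of Deterministic Mechanism Design

For an instance of the event problem, let $Q$ be an integer of polynomial length such that $\alpha$, $\beta$ and the probabilities of all points of $\{0,1\}^n$ are multiples of $q=1/Q$. In a no-instance, every event has probability at most $\alpha-q$ or at least $\beta+q$.

**Theorem 7.** *The deterministic sequencing problem is $\mathsf{NP}^{\mathsf{PP}}$-complete. For every fixed $\gamma>0$, it is $\mathsf{NP}^{\mathsf{PP}}$-hard to approximate the minimum cost within a factor $2^{N^{1-\gamma}}$, where $N$ is the input length. Both statements hold even if two jobs have three types and all other jobs have two. Moreover, the ratio between the minimum costs of deterministic and randomized mechanisms is unbounded, already for three jobs.*

Proof. Membership is part of Theorem 4. Take an instance of the event problem and a rational $0<\varepsilon\le q/4$. Put $\beta_1=\beta$ and $\beta_2=1-\alpha$, so that $q\le\beta_j\le1$.

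For each coin, create a *coin job* with processing time $1/n$. Its weight is $\varepsilon/n$ or $2\varepsilon/n$, according to the coin. Add two jobs $j=1,2$ with the following types.

| type | weight | processing time | probability |
|---|---|---|---|
| short | $2$ | $\varepsilon$ | $1-\varepsilon-\varepsilon^2$ |
| medium | $1$ | $2\varepsilon$ | $\varepsilon$ |
| long | $1+\varepsilon/\beta_j$ | $\varepsilon^{-3}$ | $\varepsilon^2$ |

*A yes-instance has a deterministic mechanism of cost at most $22\varepsilon/q$.* Let $\alpha\le\Pr[A]\le\beta$. Schedule the short jobs first, then the coin jobs in a fixed order, then the medium jobs, and then the long jobs. Break ties by index, except that when both jobs are long, job $2$ goes first if and only if $A$ occurs. Given that both are long, job $j$ is second with probability at most $\beta_j$. Therefore
$$x_j(\text{short})\le\varepsilon,\qquad1\le x_j(\text{medium})\le1+2\varepsilon,\qquad x_j(\text{long})\le1+2\varepsilon+\beta_j/\varepsilon .$$
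Choose the payments so that
$$u_j(\text{long})=0,\qquad u_j(\text{medium})=\frac{\varepsilon}{\beta_j}\,x_j(\text{long})\le1+\frac{2\varepsilon}q,\qquad u_j(\text{short})=\frac{2\varepsilon}q .$$
These utilities satisfy (1). There are three nontrivial constraints (2). The one for a medium job that reports long is tight. The one for a short job that reports medium holds because $x_j(\text{medium})\ge1$. The one for a short job that reports long holds because the long type has weight less than $2$.

The payments to the short, medium and long type are at most $4\varepsilon/q$, $3$ and $2/\varepsilon$, respectively. So each of jobs $1$ and $2$ costs at most $9\varepsilon/q$. The start time of a coin job is at most $2$ and does not depend on its own report. Paying it $4\varepsilon/n$ for either report satisfies (1) and (2). The total cost is at most $22\varepsilon/q$.

*In a no-instance, every deterministic mechanism costs at least $q/4$.* By (1), all expected payments $P_j(\tau)$ are nonnegative, so it suffices to find one expensive type.

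Let $e_j$ be the probability that job $j$ follows the other one of jobs $1,2$, given that both are long. Then $e_1+e_2=1$, and $e_1$ is the probability of an event of the coins. Hence $e_j\ge\beta_j+q$ for some $j$. For this job $x_j(\text{long})\ge e_j/\varepsilon$, and (1) and (2) give
$$u_j(\text{medium})\ge\frac{\varepsilon}{\beta_j}\,x_j(\text{long})\ge\frac{e_j}{\beta_j}\ge1+q .$$

Suppose that for some outcome of the coins, job $j$ of medium type follows the other job of long type. This outcome has probability at least $q$, so $x_j(\text{medium})\ge q/\varepsilon$. The medium type then contributes at least $q$ to the cost.

Otherwise $x_j(\text{medium})\le1+2\varepsilon$, and (2) gives
$$u_j(\text{short})\ge u_j(\text{medium})-x_j(\text{medium})\ge q-2\varepsilon\ge q/2 .$$
The short type has probability at least $1/2$, so it contributes at least $q/4$.

For any integer $G\ge1$, the choice $\varepsilon=q^2/(100G)$ separates the two bounds by a factor greater than $G$. With Lemma 6, this proves completeness. If the event instance has length $n_0$ and $G=2^{n_0^{\,c}}$ for a large constant integer $c$, then $N=\mathrm O(n_0^{\,c+1})$. Choosing $c$ with $c/(c+1)>1-\gamma$ proves the approximation bound.

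Finally, a randomized mechanism can replace $A$ by a lottery with probability $\alpha$, and so it costs at most $22\varepsilon/q$ in every instance. Taking one fair coin, $\alpha=\beta=q=1/4$ and $\varepsilon\to0$ gives the unbounded ratio. □

Three types are necessary for hardness. If a job has two types, the least utilities allowed by (1) and (2) are linear in its reduced form, subject only to monotonicity when the two processing times are equal. Sorting by the resulting ratios of virtual weight to processing time satisfies that condition and is optimal, as in [10].

The reduction for auctions is shorter.

**Theorem 8.** *The deterministic auction problem is $\mathsf{NP}^{\mathsf{PP}}$-complete, even with two items, one bidder with three types, and two types for every other bidder.*

Proof. Membership is part of Theorem 4. For each coin, create a bidder with values $(0,0)$ or $(q/(10n),0)$, according to the coin. These bidders together pay at most $q/10$ in expectation. Let $\nu=(\alpha+\beta)/2$. The remaining bidder has values $(1,0)$, $(0,1)$ and $(2,1+\nu)$ with probabilities $1/5$, $2/5$ and $2/5$.

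Let $x$ be the probability that the first type receives item $1$, and let $y$ be the probability that the second type receives item $2$. These types pay at most $x$ and $y$, respectively. By imitating one of them, the third type can obtain utility at least $\max\{x,\nu y\}$. The revenue from this bidder is therefore at most
$$\frac{x+2y+2\bigl(3+\nu-\max\{x,\nu y\}\bigr)}5\ \le\ \frac{8+\nu-|x-\nu|}5,\tag{5}$$
where we use that the left side is nondecreasing in $y$. For a deterministic rule, $x$ is the probability of an event of the coins. So in a no-instance the total revenue is at most $(8+\alpha-q)/5+q/10<(8+\alpha)/5$.

In a yes-instance, take an event $A$ with $x=\Pr[A]\in[\alpha,\beta]$. The first type pays $x$ and receives item $1$ if $A$ occurs. The second type pays $1$ and receives item $2$. The third type pays $3+\nu-\max\{x,\nu\}$ and receives both items. The other bidders receive and pay nothing.

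The first two types have utility zero and gain nothing from another report. The third has utility $\max\{x,\nu\}$, which is what its best misreport would give. The revenue equals the right side of (5), which is at least $(8+\alpha)/5$. The theorem follows from Lemma 6. □

With one item and independent values, a deterministic auction is optimal and easy to compute [17]. So two items are the least for which such a result can hold.

## 7. Conclusions

Forbidding lotteries does not destroy the short descriptions that Carathéodory's theorem provides, but it raises the complexity of the design problem from polynomial time to $\mathsf{NP}^{\mathsf{PP}}$. Our argument depends on the Bayes–Nash model, in which only polynomially many expectations matter. It does not apply to dominant strategies, which impose constraints at every profile.

We leave two questions open. Proposition 5 concerns arbitrary reduced forms, and we do not know whether *optimal* deterministic sequencing rules can always be evaluated by circuits of polynomial size. Also, our hard instances use numbers with polynomially many bits. It would be interesting to know the complexity when all numerators and denominators are polynomially bounded.
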